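# Near-Linear FPTAS for the Restricted Subset-Sums Ratio Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The *restricted subset-sums ratio* problem asks for two disjoint sets of numbers, with prescribed largest elements, whose sums have a ratio as close to 1 as possible. Nanongkai [Inf. Process. Lett. 2013] introduced it as a stepping stone to the unrestricted problem. We ask how hard it is in its own right.

We give a randomized FPTAS that runs in $\tilde O(n+1/\epsilon)$ time. It also solves the semi-restricted version, for which the previous bound was $O(n^3/\epsilon)$, and it is deterministic when only the overall largest element is prescribed. We also prove that, up to factors subexponential in $n$, the best exponent of $1/\epsilon$ for each of these problems equals the best exponent of the target for exact Subset Sum.

## 1 Introduction

This paper is about three constrained forms of the following problem. We write $[n]=\{1,\dots,n\}$ and $a(X)=\sum_{i\in X}a_i$.

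**Subset-sums ratio problem** The input is a list of positive integers $a_1\le\dots\le a_n$. The task is to choose disjoint $X,Y\subseteq[n]$ that minimize the *ratio*
$$\max\left(\frac{a(X)}{a(Y)},\frac{a(Y)}{a(X)}\right),$$
which is infinite if either set is empty.

The problem is due to Woeginger and Yu [1], and its first FPTAS to Bazgan et al. [2]. Nanongkai [3] found a much simpler FPTAS by prescribing the largest element of each set. Melissinos and Pagourtzis [4] prescribed only the smaller of these two elements and obtained $O(n^4/\epsilon)$ time. After further work by Alonistiotis et al. [5], Bringmann [6] reached $O(n/\epsilon^{0.9386})$.

**Anchored problems** We use this name for the following three versions, in which the indices $p$ and $q$ are part of the input.

- *Restricted* [3]: $\max Y=p$ and $\max X=q$, where $p<q$.
- *Semi-restricted* [4]: $\max Y=p<\max X$, where $p<n$.
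- *Top-restricted* (suggested in the conclusion of [3]): $\max X=\max(X\cup Y)=q$, where $q\ge2$.

The restricted problem is described in [3] as slightly harder than the original. How much harder is it? To our knowledge, this has not been studied. The scheme of [3] is quadratic in $1/\epsilon$, and that of [4] spends $O(n^3/\epsilon)$ time on one semi-restricted instance. The subroutines of [5, 6] compete with the top-restricted optimum but may return sets that violate the restriction. Moreover, the reduction to polylogarithmically many numbers in [6] does not preserve that optimum [6, Example 6].

Our answer has two parts. Throughout, $0<\epsilon\le1$, the notation $\tilde O(f)$ means $f\cdot\operatorname{polylog}f$, and arithmetic on numbers of $O(\log(na_n/\epsilon))$ bits takes unit time.

**Theorem 1.** *Each anchored problem has a $(1+\epsilon)$-approximation algorithm with running time $\tilde O(n+1/\epsilon)$. For the top-restricted problem it is deterministic. For the other two it is randomized and succeeds with high probability.*

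Subset Sum asks whether some subset of $n$ given positive integers sums exactly to a target $T$.

**Theorem 2.** *Fix $c>0$ and one of the anchored problems. The following are equivalent.*

*(i) For every $\gamma>0$, Subset Sum can be solved in $O(2^{\gamma n}T^c)$ time.*

*(ii) For every $\gamma>0$, the anchored problem can be $(1+\epsilon)$-approximated in $O(2^{\gamma n}/\epsilon^c)$ time.*

*Moreover, a $\operatorname{poly}(n)/\epsilon^c$-time scheme for the anchored problem solves Subset Sum in $\operatorname{poly}(n)\,T^c$ time.*

In particular, matching Bringmann's bound under any of the restrictions would solve Subset Sum in $\operatorname{poly}(n)\,T^{0.9386}$ time. Abboud et al. [7] exclude (i) for $c<1$ under the Strong Exponential Time Hypothesis. Recent preprints claim to refute that hypothesis (see the discussion in [8]), so we claim only the equivalence, which is unconditional.

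Finally, solving all top-restricted instances of one input costs little more than solving one.

**Theorem 3.** *One can compute $(1+\epsilon)$-approximate top-restricted solutions for all $q=2,\dots,n$ deterministically in total time $(n+1/\epsilon)\cdot\operatorname{polylog}(na_n/\epsilon)$.*

The closest algorithms to ours are the near-linear schemes for Partition of Chen, Lian, Mao and Zhang [9, 10]. In Partition one sum determines the other. Here numbers may stay unused, so both sums matter, and tracking both, as for three machines in [8], takes $\tilde O(n+1/\epsilon^2)$ time.

We instead track the single quantity $a(X)-r\,a(Y)$ for a guessed ratio $r$, as in fractional programming [11]. This raises two difficulties. First, every number now has three unevenly spaced options (Section 2). Second, an additive error says little about the ratio when the sets are light, so we must make them heavy without unbalancing them (Section 3). Sections 4 and 5 prove Theorems 2 and 3.

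## 2 Sums with Three Options

Consider a finite family of objects, each with a real value. A *$\delta$-sketch* of the family on an interval $I$ is a list $Z$ of numbers together with a decoder, such that

- every value of an object that lies in $I$ is within $\delta$ of some $z\in Z$, and
- given $z\in Z$, the decoder returns an object whose value is within $\delta$ of $z$.

If $I$ is not mentioned, it is the whole line. The time to compute a sketch includes one call to the decoder. We use two known results, where $A+B=\{x+y:x\in A,\ y\in B\}$.

**Fact A** (Bringmann, Fischer and Nakos [12]). *For nonempty $A,B\subseteq\{0,\dots,U\}$, the set $A+B$ can be computed deterministically in $|A+B|\cdot\operatorname{polylog}U$ time.*

**Fact B** (the two phases of the algorithm of [9]; see Section 2.1 there). *Given $n$ positive integers and $0<\delta\le t$, a randomized algorithm computes with high probability a $\delta$-sketch on $[0,t]$ of their subsets, valued by their sums, in $\tilde O(n+t/\delta)$ time.*

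Let $\alpha\in[1/3,2/3]$, and let $b_1,\dots,b_m$ be positive numbers with sum $W$. A *selection* gives each $b_i$ a coefficient in $\{0,\alpha,1\}$. Its value is the resulting weighted sum.

**Theorem 4.** *A $\delta$-sketch of the selections can be computed deterministically in $\tilde O(m+W/\delta)$ time.*

The plan comes from [9]: merge lists along a binary tree while they are short, and argue that every target is nearly attainable once they become long. That paper uses random color coding and a theorem of Szemerédi and Vu. We use an averaging argument and the pigeonhole argument of Lemma 6, which is related to the constructions of long progressions in [13]. The proof takes three lemmas.

**Lemma 5.** *Given nonempty $A,B\subseteq\{0,\dots,U\}$ and an integer $K\ge1$, one can list $K'=\min(K,|A+B|)$ distinct elements of $A+B$ in $(|A|+|B|+K')\operatorname{polylog}U$ time.*

*Proof.* Run Fact A with a time limit that suffices for outputs of size $K$. If it finishes, we are done. Otherwise $|A+B|>K$. Split $A$ into halves and run both with the same limit. If both finish, the union of the outputs has more than $K$ elements. If not, repeat the splitting on a half that did not finish. A singleton is handled directly, so there are $O(\log U)$ rounds. ∎

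**Lemma 6.** *Let $U$ be a power of two, and let $C_1,\dots,C_k\subseteq\{0,\dots,2U\}$ be nonempty sets with $\sum_i|C_i|\ge8U\log_2(4U)$. One can find $c_0\in C_1+\dots+C_k$ such that, given any real $y\in[0,4U]$, one can find $c_i\in C_i$ for $i\in[k]$ with*
$$c_0+y-2k\le c_1+\dots+c_k\le c_0+y.$$
*Both steps take $\tilde O(\sum_i|C_i|)$ time.*

*Proof.* For each of the $\log_2(4U)$ values $L=1,2,4,\dots,2U$, form a group $G_L$ by taking unused sets until their total size is at least $6U$. A group has total size at most $8U$, so there are enough sets.

Cover $[0,2U]$ by $2U/L$ closed intervals of length $L$. For $C_i\in G_L$, one of them contains at least $|C_i|L/(2U)$ elements of $C_i$. Call the smallest and largest of these elements *low* and *high*, and let $d_i$ be their difference. The elements are distinct integers, so $|C_i|L/(2U)-1\le d_i\le L$. Hence
$$\sum_{C_i\in G_L}d_i\ge3L-k\ge2L\qquad\text{whenever }L\ge k.\tag{1}$$

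Start with the low element of each grouped set and any element of each other set, and let $c_0$ be their sum. Given $y$, set the *remainder* to $y$ and visit the groups in decreasing order of $L$. Switch $C_i$ from low to high if $d_i$ is at most the remainder, and in that case subtract $d_i$ from the remainder.

Suppose that $L\ge k$ and that the remainder is at most $2L$ before $G_L$. If some switch in $G_L$ is refused, the remainder is below $d_i\le L$. If none is refused, it becomes zero by Eq. (1). In both cases it is at most $L$ after $G_L$. By induction the final remainder lies in $[0,2k]$ when $k\le2U$. When $k>2U$, this holds from the start. ∎

**Lemma 7.** *Suppose that all $b_i\in[1,2)$ and that $\delta\le t\le W/2$. Then a $\delta$-sketch of the selections on $[t/2,t]$ can be computed deterministically in $\tilde O(m+W/\delta)$ time.*

*Proof.* Let $h\ge1$ be smallest with $2^h\ge m$, so that $2^h\le2W$. Put the $b_i$, padded with zeros, on the leaves of a complete binary tree of height $h$. The leaves form level 0. The numbers below a node of level $\ell$ sum to at most $2^{\ell+1}$. Let $U$ be the smallest power of two with $U\ge8ht/\delta$, and let
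$$K=\left\lceil128\,U\log_2(4U)\,W/t\right\rceil=\tilde O(m+W/\delta).$$

**Algorithm 1** Compute the lists $F_v$

```
Let F_v = {0, α·b_i, b_i} for the leaf v that holds b_i.
for ℓ = 1, ..., h do
    Let F_v = {0} for every node v of level ℓ.
    for σ = 1/2, 1, 2, 4, ..., 2^ℓ do
        Let η = σ/U and count = 0.
        for each node v of level ℓ, with children u and w, do
            A = {⌊x/η⌋ : x ∈ F_u, x ≤ σ}
            B = {⌊y/η⌋ : y ∈ F_w, y ≤ σ}
            Let C_v be min(K − count, |A+B|) elements of A+B (Lemma 5).
            count = count + |C_v|
            if count = K then stop with "overflow"
            Add η·c to F_v for every c ∈ C_v with c ≥ U/2.
```

The lists of one level have total size $O(m+hK)$, and there are $O(h^2)$ pairs $(\ell,\sigma)$. So Algorithm 1 takes $\tilde O(m+K)$ time. Until it overflows, each $C_v$ is all of $A+B$.

Say that a selection of value $s$ below a node of level $\ell$ *matches* $z$ if $z\le s\le(1+4/U)^\ell z$. We claim that on every completed level, each selection below $v$ matches an element of $F_v$, and each element of $F_v$ is matched by such a selection.

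This is clear for leaves and for the value 0. If $z=\eta c$ enters $F_v$ through $x\in F_u$ and $y\in F_w$, then $c\ge U/2$ gives
$$z\le x+y\le z+2\eta\le(1+4/U)z.$$
So selections that match $x$ and $y$ combine into one that matches $z$. Conversely, the two halves of a selection of nonzero value match some $x$ and $y$ with $\max(x,y)\in[1/4,2^\ell]$, since all nonzero list entries are at least $1/4$. Some $\sigma$ satisfies $\sigma/2\le\max(x,y)\le\sigma$, and for this $\sigma$ the pair produces $c\ge U/2$. This proves the claim.

A matching selection can be found from the top down. At each node we store $\sigma$ with $z$, and find $x$ and $y$ by scanning one child's list and searching the other. This takes $\tilde O(m+K)$ time in total. Note also that $(1+4/U)^h\le1+8h/U$, because $U\ge8h$.

*Case 1: no overflow.* Let $Z$ consist of the entries of the root's list that are at most $t$. By the claim, this is a sketch on $[t/2,t]$ with error at most $8ht/U\le\delta$.

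*Case 2: overflow at $(\ell,\sigma)$.* We show how to find a selection within $\delta$ of any given $\tau\in[t/2,t]$. A grid of spacing $\delta$ in this interval is then a sketch.

Set $C_v=\{0\}$ for the nodes not yet reached with this $\sigma$. Each $c\in C_v$ comes from entries $x,y\le\sigma$ of the completed level $\ell-1$. Decoding them gives a selection below $v$ whose value $s$ satisfies
$$\eta c\le s\le\eta c+2\eta+2\sigma\cdot8h/U\le\eta c+18h\eta.\tag{2}$$

Level $\ell$ has $N=2^{h-\ell}$ nodes. From $K\le3UN\le6UW/2^\ell$ we get $2^{\ell+2}\le t$. Let $k=\lfloor t/2^{\ell+2}\rfloor$. Then $1\le k\le N$ and
$$\frac kN\ge\frac{t}{2^{h+3}}\ge\frac{t}{16W}.$$
Choose the $k$ nodes with the largest sets $C_v$. These sets have total size at least $Kk/N\ge8U\log_2(4U)$, so Lemma 6 applies and gives $c_0$. The numbers below the chosen nodes sum to at most $k2^{\ell+1}\le t/2$. By Eq. (2), $\eta c_0\le t/2\le\tau$.

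The other numbers sum to at least $W-t/2>\tau$. Give them coefficient 1, one at a time, and stop just before their sum would exceed $\tau-\eta c_0$. Give the rest coefficient 0. The shortfall is less than 2. Since $\eta\ge1/(2U)$, it equals $\eta y$ for some $y\in[0,4U]$.

Apply Lemma 6 with this $y$ and decode the $k$ elements it returns. By Eq. (2), the whole selection has value in $[\tau-2k\eta,\ \tau+18hk\eta]$. Since $k\eta\le t/(4U)$, the error is at most $\delta$. ∎

*Proof of Theorem 4.* First suppose that all $b_i\in[1,2)$. Apply Lemma 7 for $t=W/2,W/4,\dots$ as long as $t\ge\delta$. Together with the zero selection, this gives a sketch on $[0,W/2]$. Subtracting every coefficient from 1 turns a value $s$ into $W-s$ and $\alpha$ into $1-\alpha$, so the same procedure covers $[W/2,W]$.

In general, give coefficient 0 to every $b_i\le\delta/(2m)$, which changes any value by at most $\delta/2$. The remaining numbers, if any, fall into $G=O(\log(2+mW/\delta))$ classes of the form $[2^j,2^{j+1})$. By scaling, we can compute a $\delta'$-sketch of each class, where $\delta'=\delta/(4G)$.

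Round the entries of these sketches down to multiples of $\delta'$. Add the lists one at a time by Fact A, keeping the intermediate sumsets for decoding. The integers involved are $O(GW/\delta)$, and the total error is at most $\delta/2+2G\delta'=\delta$. ∎

## 3 FPTAS

We treat the three problems together. Put $q=p+1$ in the semi-restricted problem and $p=q-1$ in the top-restricted problem. A *solution* is then a pair of disjoint sets with $Y_0\subseteq Y\subseteq[p]$ and $X\setminus[p]\in\mathcal H$, where $Y_0$ and $\mathcal H$ are as follows.

| Problem | $Y_0$ | $\mathcal H$ |
|---|---|---|
| restricted | $\{p\}$ | subsets of $\{p+1,\dots,q\}$ that contain $q$ |
| semi-restricted | $\{p\}$ | nonempty subsets of $\{p+1,\dots,n\}$ |
| top-restricted | $\emptyset$ | the single set $\{q\}$ |

Let $\mathrm{OPT}$ be the smallest ratio of a solution, and let $Q=a([p])$. Every solution has $a(X)\ge a_q$ and $a(Y)\le Q$. So if $a_q\ge Q$, then $(\{q\},[p])$ is optimal, as observed in [3, 4]. Otherwise, take $X=\{q\}$ and add $p,p-1,\dots$ to $Y$ until $a(Y)\ge a_q$. This *greedy solution* has ratio at most 2.

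Let $\lambda$ be the smallest positive integer with $2^\lambda\ge256\lambda/\epsilon$. Then $\lambda=O(\log(2/\epsilon))$ and $2^\lambda=O(\lambda/\epsilon)$. Our scheme is Algorithm 2, whose subroutines are given in Lemmas 9 and 10.

**Algorithm 2** FPTAS

```
if a_q ≥ Q then return ({q}, [p])
Let Best be the greedy solution, and let Δ = 1.
while Δ > ε do
    Let R be the ratio of Best, and let θ = Δ/(256λ).
    for j = 0, ..., 256λ such that ρ = R − jθ is at least 1 do
        for r ∈ {ρ, 1/ρ} do
            (X, Y) = Pad(Balance(r, θ))
            if (X, Y) has a smaller ratio than Best then Best = (X, Y)
    Δ = Δ/2
return Best
```

**Theorem 8.** *If every call to Balance succeeds, Algorithm 2 returns a solution of ratio at most $\mathrm{OPT}+\epsilon$.*

The proof takes three lemmas.

**Lemma 9** (Balance). *Let $r\in[1/2,2]$ and $0<\theta\le1$. If some solution has $|a(X)-r\,a(Y)|\le\theta Q$, then one with $|a(X)-r\,a(Y)|\le2\theta Q$ can be found in $\tilde O(n+1/\theta)$ time. The algorithm is deterministic for the top-restricted problem, and otherwise succeeds with high probability.*

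*Proof.* Let $\alpha=r/(1+r)\in[1/3,2/3]$, and let $b_i=(1+r)a_i$ for $i\in[p]\setminus Y_0$. Let the coefficients $0$, $\alpha$ and $1$ mean that $i$ is in $Y$, unused, and in $X$, respectively. A solution is then an independent choice of a set $H\in\mathcal H$ and a selection. If the selection has value $s$, then
$$a(X)-r\,a(Y)=a(H)+s-rQ.\tag{3}$$

Let $\delta=\theta Q/4$. Since $\sum_i b_i\le3Q$, Theorem 4 gives a $\delta$-sketch $Z_1$ of the selections within the time bound.

We also compute a $\delta$-sketch $Z_2$ of $\mathcal H$ on $[0,3Q]$. For the top-restricted problem this is trivial. For the restricted problem, apply Fact B to $a_{p+1},\dots,a_{q-1}$ and shift by $a_q$. For the semi-restricted problem, apply it to $a_{p+1},\dots,a_n$ and delete the entries below $a_{p+1}-\delta$. If a remaining entry $z$ decodes to the empty set, then $a_{p+1}-\delta\le z\le\delta$, so we can return $\{p+1\}$ instead.

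By sorting, find $z_1\in Z_1$ and $z_2\in Z_2$ that minimize $|z_1+z_2-rQ|$. The assumed solution has $a(H)\le a(X)\le3Q$, so by Eq. (3) the minimum is at most $\theta Q+2\delta$. Decoding $z_1$ and $z_2$ adds at most $2\delta$. ∎

If Balance produces no solution, we let it return the greedy one.

**Lemma 10** (Pad). *In $\tilde O(n+1/\epsilon)$ time, any solution $(X,Y)$ can be extended to a solution $(X',Y')$ with $X\subseteq X'$, $Y\subseteq Y'$,*
$$a(X')+a(Y')\ge\frac{Q}{4\lambda}\qquad\text{and}\qquad|a(X'\setminus X)-a(Y'\setminus Y)|\le\frac{\epsilon Q}{256\lambda}.\tag{4}$$

*Proof.* If $a(X)+a(Y)\ge Q/(4\lambda)$, change nothing. Otherwise every $i\le p$ has $a_i\le a(X)<Q/(4\lambda)$, and the unused numbers in $[p]$ sum to more than $Q/2$. From them we can greedily form $\lambda$ disjoint bundles, each with sum in $[Q/(4\lambda),Q/(2\lambda)]$.

List and sort the sums of all $2^\lambda$ collections of bundles. They lie in $[0,Q/2]$, so two different collections have sums within $Q/2^\lambda\le\epsilon Q/(256\lambda)$ of each other. Remove their common bundles, then add one collection to $X$ and the other to $Y$. At least one bundle is added, so Eq. (4) holds. ∎

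**Remark** In [2, 5, 6], a pigeonhole collision is itself an answer. Here it need not contain the prescribed elements, so we use it only to add weight. This is what lets us measure errors against $Q$, whereas [3, 4] measure them against $a_p$, which can be $n$ times smaller.

**Lemma 11.** *If a round of the while loop starts with $R\le\mathrm{OPT}+\Delta$ and its calls to Balance succeed, then it ends with a solution of ratio at most $\mathrm{OPT}+\Delta/2$.*

*Proof.* Take $j=\lfloor(R-\mathrm{OPT})/\theta\rfloor\le256\lambda$. Then $\mathrm{OPT}\le\rho\le\mathrm{OPT}+\theta$ and $\rho\le2$. Let $(X^*,Y^*)$ be optimal. One of $r=\rho$ and $r=1/\rho$ is within $\theta$ of $a(X^*)/a(Y^*)$, and for this $r$ we have $|a(X^*)-r\,a(Y^*)|\le\theta Q$.

By Lemma 9 and $r\ge1/2$, each of the two sums returned by Balance is at most $\rho$ times the other plus $4\theta Q$. Let $u\ge v$ be the two sums after Pad. Since $\rho\ge1$ and $\epsilon<\Delta$, Eq. (4) gives $u\le\rho v+5\theta Q$. It follows that
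$$\frac{Q}{4\lambda}\le u+v\le3v+5\theta Q\le3v+\frac{Q}{8\lambda},$$
so $v\ge Q/(24\lambda)$. Therefore
$$\frac uv\le\rho+120\lambda\theta\le\mathrm{OPT}+121\lambda\theta\le\mathrm{OPT}+\frac\Delta2.\qquad∎$$

The greedy solution has ratio at most $\mathrm{OPT}+1$, so Theorem 8 follows from Lemma 11 by induction.

For Theorem 1, note that $\mathrm{OPT}+\epsilon\le(1+\epsilon)\mathrm{OPT}$. Algorithm 2 makes $O(\lambda\log(2/\epsilon))$ subroutine calls, all with $\theta\ge\epsilon/(256\lambda)$, so it takes $\tilde O(n+1/\epsilon)$ time. In the randomized cases, we repeat each call to Balance $O(\log(n/\epsilon))$ times and keep the solution with the smallest $|a(X)-r\,a(Y)|$. All calls then succeed with high probability. This proves Theorem 1.

## 4 Equivalence with Subset Sum

We prove Theorem 2 with one lemma for each direction. The first gives (ii) ⇒ (i), as well as the last sentence of the theorem. Its idea is to make equal sums impossible, so that the objective rewards using every number.

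**Lemma 12.** *For each anchored problem, Subset Sum with $m$ numbers and target $T$ reduces in $\operatorname{poly}(m)$ time to $(1+\epsilon)$-approximating one instance with $n\le2m+4$ and $1/\epsilon=O(m^3T)$.*

*Proof.* Let the numbers be $x_1,\dots,x_m$, with sum $\Sigma$. We may assume that $x_i\le T\le\Sigma$ for all $i$. Put $B=\Sigma+1$. The new instance has $n=2m+4$ numbers:

- $m+2$ copies of $4B$,
- the numbers $4(B+x_i)$ for $i\in[m]$,
- $a_{n-1}=8B$ and $a_n=16B+4(2T-\Sigma)+1$, which are the two largest.

Take $p=n-1$ and $q=n$. Let $A\le20nB$ be the sum of all the numbers. For a solution, let $D=a(X)-a(Y)$ and $M=a(X)+a(Y)$. In all three problems $n\in X$, so $D\equiv1\pmod 4$. The ratio equals $1+2|D|/(M-|D|)$.

Suppose that $\sum_{i\in I}x_i=T$. Let $Y$ contain $a_{n-1}$, the numbers $4(B+x_i)$ for $i\in I$, and $m+2-|I|$ copies of $4B$. Let $X$ contain everything else. Then $a(Y)=4Bm+16B+4T$ and $a(X)=a(Y)+1$. The ratio is $R_0=1+2/(A-1)<2$.

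Conversely, suppose that a solution has $M=A$ and $|D|=1$, so that $D=1$. Let $I$ be the set of $i$ for which $4(B+x_i)$ is in $Y$. A sum of $2m+2$ terms $\pm4B$ is a multiple of $8B$, so
$$D\equiv1+8\Big(T-\sum_{i\in I}x_i\Big)\pmod{8B}.$$
Both $T$ and $\sum_{i\in I}x_i$ lie in $[0,B)$, so they are equal.

Thus, in a no-instance, every solution has $|D|\ge3$ or $M\le A-4B$. Its ratio then exceeds $R_0$ by at least
$$\min\left(\frac4A,\frac{8B}{A^2}\right)\ge\frac1{50n^2B}.$$
With $\epsilon=1/(100n^2B)$ we have $(1+\epsilon)R_0<R_0+1/(50n^2B)$, so an approximate solution distinguishes the two cases. ∎

The other direction uses a standard encoding of "exactly one item per group", as in [7].

**Lemma 13.** *Statement (i) of Theorem 2 implies statement (ii).*

*Proof.* It suffices to treat the restricted problem, since each of the other two is a minimum over at most $n$ restricted instances. If $\epsilon^{-c}\ge3^n$, exhaustive search is fast enough, so assume that $\log(1/\epsilon)=O(n)$.

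Run Algorithm 2 with $\lambda=n$ and without Pad. Every solution has $a(X)\ge a_q\ge Q/n$, so Eq. (4) holds with nothing added, and Lemma 11 remains valid. It remains to implement $\operatorname{poly}(n)$ calls to Balance, each with $\theta\ge\epsilon/(256n)$.

Each $i\le q$ contributes to $a(X)-r\,a(Y)$ one of its allowed options among $a_i$, $0$ and $-ra_i$. Recall that $a_i\le a_q<Q$. Add $2Q$ to each option, divide by $\mu=\theta Q/(2n)$, and round down. This gives integers in $[0,6n/\theta]$.

A solution with $|a(X)-r\,a(Y)|\le\theta Q$ has rounded total in
$$[\,2qQ/\mu-3n,\ 2qQ/\mu+2n\,].$$
Conversely, every solution with rounded total in this interval has $|a(X)-r\,a(Y)|\le3n\mu\le2\theta Q$. So it suffices to decide, for each of the $O(n)$ integers $z$ in the interval, whether some choice of options has total exactly $z$, and to find one.

Fix a constant $g$ and split $[q]$ into $k=\lceil q/g\rceil$ blocks of size at most $g$, numbered $0,\dots,k-1$. Let $V=\lfloor6n(n+g)/\theta\rfloor+1$ and $V'=k2^kV$. For each block $j$ and each joint choice of its options, with total $v$, create the number $v+2^jV+V'$. The target is
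$$z+(2^k-1)V+kV'.$$

Each created number lies in $[V',V'+2^kV]$, so a subset that hits the target has exactly $k$ members. Their parts $v$ sum to less than $V$, and $0\le z<V$. Hence these parts sum to $z$, and the $k$ powers $2^j$ sum to $2^k-1$. The powers must be distinct, since otherwise merging two equal ones would write $2^k-1$ as a sum of fewer than $k$ powers of two. Thus the subsets that hit the target are exactly the choices with total $z$. One can be found by the usual reduction from search to decision.

This Subset Sum instance has at most $3^gn$ numbers and target at most $2^{n/g}\operatorname{poly}(n)/\epsilon$. By (i) with a constant $\gamma'$, the total time is
$$2^{(\gamma'3^g+c/g)n}\operatorname{poly}(n)/\epsilon^c.$$
Choosing first $g$ large and then $\gamma'$ small gives (ii). ∎

## 5 All Choices of the Largest Element

We now prove Theorem 3. The idea is that only logarithmically many values of $q$ need Algorithm 2. Let $\Lambda=\lceil\log_2(na_n+1)\rceil+1$.

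We process $q=2,\dots,n$ in order and maintain a set $E\subseteq[q-1]$, initially $\{1\}$, whose subsets have pairwise distinct sums. This property gives $2^{|E|}\le na_n+1$, so $|E|+1\le\Lambda$.

For the current $q$, let $2^j\le a_q<2^{j+1}$, $\mu=\epsilon2^j/(4\Lambda)$ and $a_i'=\lfloor a_i/\mu\rfloor$. We test whether there are $y_i\in\{-1,0,1\}$ with
$$\Big|a_q'-\sum_{i\in E}y_ia_i'\Big|\le\Lambda.\tag{5}$$

If so, we output $X=\{q\}\cup\{i:y_i=-1\}$ and $Y=\{i:y_i=1\}$. Then $|a(X)-a(Y)|\le2\Lambda\mu\le\epsilon\,a(X)/2$, so the ratio is at most $1/(1-\epsilon/2)\le1+\epsilon$.

If not, we run Algorithm 2 for $q$ and add $q$ to $E$. The subset sums of $E$ remain distinct. Indeed, a new coincidence would give an exact equation $a_q=\sum_iy_ia_i$ over the old set $E$, and rounding its at most $\Lambda$ terms would give Eq. (5). Hence Algorithm 2 is run at most $\Lambda$ times.

For the test, we keep the usual dynamic programming table of all sums $\sum_{i\in E}y_ia_i'$. Since $a_i'\le8\Lambda/\epsilon$, it takes $O(\Lambda^3/\epsilon)$ time to build. It is rebuilt only when $E$ or $j$ changes, which happens $O(\Lambda)$ times. Each test, including the recovery of the $y_i$, takes $O(\Lambda)$ time. This proves Theorem 3.

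## 6 Conclusion

The restricted subset-sums ratio problem has a randomized near-linear FPTAS. Up to factors subexponential in $n$, lowering its exponent of $1/\epsilon$ is the same task as lowering the exponent of the target for Subset Sum. Randomness enters our scheme only through Fact B, so a deterministic version of that fact makes all of Theorem 1 deterministic.

Two questions remain. First, does Theorem 2 hold in both directions with $\operatorname{poly}(n)$ in place of $2^{\gamma n}$? Second, can all $\binom n2$ restricted optima of one input be approximated in $\tilde O(n^2+n/\epsilon)$ time?
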